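# Convex balancing weights under Gaussian measurement error: a third-order limit on worst-case bias correction

Claude

*Autonomous unpublished manuscript*

We determine how much measurement error bias can be removed by nonnegative, outcome-free balancing weights when the outcome model is smooth but not linear. We use the model of Rubinstein, Haviland and Choi (2021), with Gaussian treated covariates, state-level random effects, and Gaussian measurement error of small known scale $\sigma$. The outcome regression has Hölder smoothness $\alpha>0$. The control-to-treated density ratio has Hölder smoothness $\beta\ge0$ and is allowed to vanish. We show that the smallest worst-case error in large samples has exact order $\sigma^{\min(\alpha+\beta,\ \alpha+3,\ \beta+3)}$. Convex weights can therefore use all the smoothness of the rougher function, but only three derivatives of the smoother one. The lower bound holds at every sample size, even for weights that know the data distribution. When $\alpha$ exceeds half the covariate dimension and the control sample is at least as large as the effective treated sample, we obtain the minimax rate jointly in $\sigma$ and that effective size. We also show how negative weights relax the limit. When $\max(\alpha,\beta)>3$, total negative weight of order $\sigma^{\min(\beta,3)}$ is necessary and sufficient to reduce the large-sample error to order $\sigma^{\alpha+\beta}$.

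## 1 Introduction

We study weighting estimators for region-level data whose covariates are survey estimates. Rubinstein, Haviland and Choi (2021), henceforth RHC, developed such an estimator to evaluate Medicaid expansion. They replace each noisy covariate by an estimate of its conditional expectation. They then balance these calibrated values using H-SBW, a version of Stable Balancing Weights (Zubizarreta, 2015) that accounts for state-level random effects. Their guarantees assume a linear outcome model. To weaken this assumption, they suggest balancing the conditional expectations of a basis expansion (their Proposition 8 and Remark 5). We ask how far this approach, or any other choice of outcome-free convex weights, can go.

Earlier work approaches this question from three directions. First, McCaffrey, Lockwood and Setodji (2013) and Lockwood and McCaffrey (2016) characterize weights that remove measurement error bias exactly. Wen and Yan (2024) give corrected entropy balancing weights, justified by a logistic propensity score or a linear outcome model. Second, small-error expansions show that ignoring the error typically gives bias of order $\sigma^2$ (Chesher, 1991; Battistin and Chesher, 2014). Evdokimov and Zeleneev (2023) correct moment conditions to arbitrary order, without sign constraints. Third, positive linear approximation saturates at second order (Korovkin, 1960). Nonlinear positive constructions do better under conditions on log-density derivatives (Kruijer, Rousseau and van der Vaart, 2010; Liang, 2025). These results do not determine the best accuracy of nonnegative weights when the propensity score is nonparametric and overlap is one-sided.

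Our first contribution is to find this accuracy in RHC's Gaussian model with small measurement error. Suppose that the outcome regression is $\alpha$-Hölder, and that the density ratio is $\beta$-Hölder and may vanish. The best worst-case error in large samples then has order $\sigma^\theta$, where

$$\theta=\min(\alpha+\beta,\ \alpha+3,\ \beta+3).\tag{1}$$

For example, if the density ratio is merely bounded, the order is $\sigma^3$ for every $\alpha\ge3$. We give explicit distributions on which all outcome-free convex weights have this much bias, and an estimator that attains the bound.

Our second contribution concerns extrapolation. RHC also use ridge-augmented weights, which may be negative (Ben-Michael, Feller and Rothstein, 2021), and Arbour et al. (2025) regularize negative weights directly. In the same model, we find the order of the best worst-case bias for every negative-weight budget up to a small multiple of $\sigma^{\min(\beta,3)}$. A large multiple of this budget achieves order $\sigma^{\alpha+\beta}$.

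Section 2 explains the obstruction informally, and Section 3 defines the model and estimator. We state the results in Section 4, discuss them in Section 5, and conclude in Section 6. All proofs are in the Appendix.

## 2 Problem Statement

Given its noisy measurement, a treated region's true covariate is Gaussian with standard deviation close to $\sigma$. Convex weights produce mixtures of these conditional distributions, and no such mixture is narrower than its components.

Suppose that some control regions occupy an isolated slab somewhat thinner than $\sigma$. With a bounded density ratio, the slab can carry probability of order $\sigma$. Convex weights that reproduce this probability overstate the variance across the slab by order $\sigma^2$. A locally quadratic outcome then has bias of order $\sigma^3$.

This suggests one of our lower bounds. The harder task is to show that, for outcomes with three derivatives, no arrangement of the control population in any dimension is worse. We must also determine what changes when the density ratio is smooth.

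## 3 Methods

We first fix notation, and then give the estimand, assumptions and estimator.

### 3.1 Notation

We index the $n_1$ treated regions by $i$ and the $n_0$ control regions by $j$. Treated state $s$ contains $p_s$ regions. Each region has a true covariate $X\in\mathbb R^q$ and a measurement $W$. We write $u_+$ and $u_-$ for positive and negative parts, so that $u=u_+-u_-$, and $\wedge$ for the minimum.

For $t>0$ and $k=\lceil t\rceil-1$, the Hölder norm is

$$\|u\|_{C^t}=\max_{|l|\le k}\|\partial^lu\|_\infty+\max_{|l|=k}\ \sup_{x\ne y}\frac{|\partial^lu(x)-\partial^lu(y)|}{|x-y|^{t-k}}.$$

The space $C^0$ consists of bounded measurable functions with the supremum norm. For an even kernel $K$, let $K_\delta u(x)=\int u(x+\delta z)K(z)\,dz$.

### 3.2 Estimand

Let $f(x)$ be the mean outcome under treatment given $X=x$. As in RHC, the target is the counterfactual mean of the control regions,

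$$\psi_0^1=\frac1{n_0}\sum_jf(X_j).$$

### 3.3 Identification

We retain RHC's causal assumptions, so the same $f$ applies to both groups. Fix $\alpha>0$, $\beta\ge0$, $\Lambda\ge1$, $L>0$ and $\rho\in[0,1)$.

First, the treated covariates are i.i.d. $N(\upsilon,\Sigma_X)$, with density $\pi$. The parameters are unknown, with $|\upsilon|\le\Lambda$ and the eigenvalues of $\Sigma_X$ in $[\Lambda^{-1},\Lambda]$.

Second, the control covariates form an independent i.i.d. sample with density $h\pi$, where $h\ge0$ and $\|h\|_{C^\beta}\le L$. The function $h$ is proportional to the odds of being a control. It is bounded above, which is the overlap condition relevant to this estimand, but it need not be bounded away from zero.

Third, $W=X+\nu$ in both groups, with independent errors $\nu\sim N(0,\sigma^2I_q)$ and $\sigma$ known. A linear change of coordinates covers error covariance $\sigma^2\Sigma_0$ for any fixed, known, positive definite $\Sigma_0$.

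Fourth, the observed treated outcomes are

$$J_i=f(X_i)+e_i,\qquad\|f\|_{C^\alpha}\le1.$$

The vector $e$ has mean zero and is independent of all covariates and measurements. Its covariance $\Omega$ has unit diagonal, entries $\rho$ within states, and zeros elsewhere. The effective number of treated regions is

$$n_{\rm eff}=\mathbf 1^\top\Omega^{-1}\mathbf 1=\sum_s\frac{p_s}{1+(p_s-1)\rho}.$$

Finally, we assume $n_0\ge n_{\rm eff}$. Let $\mathcal P$ be the class of distributions satisfying these assumptions.

### 3.4 Estimation

For $\eta\ge0$, define

$$\Gamma_\eta=\Big\{\gamma\in\mathbb R^{n_1}:\ \sum_i\gamma_i=1,\ \sum_i(\gamma_i)_-\le\eta\Big\}.$$

Thus $\Gamma_0$ is the set of convex weights. An *outcome-free rule* is any measurable, possibly randomized, function of the measurements $W$ of both groups. The minimax error over such rules with values in $\Gamma_\eta$ is

$$\mathcal R_\eta=\inf_\gamma\ \sup_{\mathcal P}\Big\{\mathbb E\Big(\sum_i\gamma_iJ_i-\psi_0^1\Big)^2\Big\}^{1/2}.$$

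We construct our estimator in three steps.

*Calibration.* Let $\bar W_1$ and $\hat\Sigma_W$ be the treated sample mean and covariance, with the eigenvalues of the latter clipped to $[\Lambda^{-1}+\sigma^2,\Lambda+\sigma^2]$. Let $\hat m_F(W_i)$ be the mean of a function $F$ under

$$N\big(W_i-\sigma^2\hat\Sigma_W^{-1}(W_i-\bar W_1),\ \ \sigma^2I_q-\sigma^4\hat\Sigma_W^{-1}\big).\tag{2}$$

This is RHC's adjustment for a basis function $F$. With the true parameters it gives $m_F(W_i)=\mathbb E[F(X_i)\mid W_i]$.

*Target.* Fix an integer $k_0\ge\lceil\alpha\rceil+\lceil\beta\rceil+2$, and let $\phi$ be the standard normal density. Choose a smooth even $K$, supported in the unit ball, such that $K*\phi$ has integral one and vanishing moments of orders $1,\dots,k_0$. A suitable polynomial times a bump function has these properties. Put

$$\hat\mu(F)=\frac1{n_0}\sum_jK_\sigma F(W_j).$$

*Weights.* Let $\hat\gamma$ minimize over $\Gamma_\eta$ the strictly convex criterion

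$$\mathcal O(\gamma)=\gamma^\top\Omega\gamma+\sup_{\|F\|_{C^\alpha}\le1}\Big(\sum_i\gamma_i\hat m_F(W_i)-\hat\mu(F)\Big)^2,\tag{3}$$

and set $\hat\psi_0^1=\sum_i\hat\gamma_iJ_i$.

The first term of (3) is the H-SBW criterion. Penalizing worst-case imbalance is also an established idea (Kallus, 2020), which Bennett and Kallus (2019) apply to latent confounders. Our contribution is the matching upper and lower bounds.

## 4 Results

Throughout, $L\ge L_0$ for a constant $L_0$ depending only on $\beta$, and $0<\sigma\le\sigma_0$. The positive constants $\sigma_0$, $c$ and $C$, with or without subscripts, depend only on $(q,\alpha,\beta,L,\Lambda,\rho)$ and the fixed kernels. They do not depend on $\sigma$, $\eta$, or the numbers and sizes of states. Define

$$\omega=\begin{cases}n_{\rm eff}^{-1/2},&\alpha>q/2,\\ n_{\rm eff}^{-\alpha/(2q)},&\alpha\le q/2.\end{cases}$$

### 4.1 Convex weights

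Proposition 1 is our main result.

**Proposition 1.** *Under the assumptions of Section 3.3, with $\theta$ given by (1),*

$$c\,\big(n_{\rm eff}^{-1/2}+\sigma^\theta\big)\le\mathcal R_0\le C\,\big(\omega+\sigma^\theta\big).$$

*The weights (3) attain the upper bound. Moreover, for each $\sigma$ there is a single choice of $(\pi,h,f)$ under which every outcome-free convex rule has bias at least $c\sigma^\theta$, at every sample size.*

The bounds match at all sample sizes if $\alpha>q/2$. For every $\alpha>0$, they match as $n_{\rm eff}\to\infty$ with $\sigma$ fixed.

With $r$ respondents per region, $\sigma^2$ has order $1/r$. When $\alpha>q/2$, convex weights can therefore attain the rate $n_{\rm eff}^{-1/2}$ if and only if $r$ is at least of order $n_{\rm eff}^{1/\theta}$. If also $\beta=0$ and $\alpha\ge3$, the requirement is $n_{\rm eff}^{1/3}$, however smooth the outcome is.

### 4.2 Limited extrapolation

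Proposition 2 describes what negative weights can gain. Let

$$b(\sigma,\eta)=\sigma^{\alpha+(\beta\wedge3)}+\sigma^{\beta+3}\Big(1+\frac{\eta}{\sigma^{\beta+3}}\Big)^{-(\alpha-3)_+/3}.\tag{4}$$

Note that $b(\sigma,0)$ has order $\sigma^\theta$.

**Proposition 2.** *Under the same assumptions, there are constants $c_0$ and $C_0$ such that the following hold.*

*(a) If $0\le\eta\le c_0\sigma^{\beta\wedge3}$, then*
$$c\,\{n_{\rm eff}^{-1/2}+b(\sigma,\eta)\}\le\mathcal R_\eta\le C\,\{\omega+b(\sigma,\eta)\}.$$

*(b) If $\eta\ge C_0\sigma^{\beta\wedge3}$, then $\mathcal R_\eta\le C(\omega+\sigma^{\alpha+\beta})$.*

*The weights (3) attain both upper bounds.*

Suppose that $\max(\alpha,\beta)>3$. If $\eta=o(\sigma^{\beta\wedge3})$ as $\sigma\to0$, then (4) gives $b(\sigma,\eta)/\sigma^{\alpha+\beta}\to\infty$. The budget in part (b) therefore has the smallest possible order.

## 5 Discussion

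### 5.1 Methodological considerations and limitations

RHC's Proposition 8 shows that exact balance on conditional expectations gives an unbiased estimate. Our examples are consistent with it, because in them exact balance is infeasible. This happens with only two smooth basis functions (Remark 1), and adding regions does not help.

The limit arises where controls are rare relative to treated regions. If $\beta>0$ and $h$ is bounded away from zero, convex weights achieve order $\sigma^{\alpha+\beta}$ for small $\sigma$ (Remark 3).

Our upper bounds use independent Gaussian treated covariates and a known Gaussian error law. The lower bounds hold in any larger model, but concern only outcome-free weights. We do not claim that $\omega$ is sharp when $\alpha\le q/2$, or that $\sigma^{\alpha+\beta}$ is optimal for larger budgets. We also have not studied computation of the supremum in (3).

### 5.2 Policy considerations and limitations

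RHC use 21 treated states and $\rho=1/6$, which gives $n_{\rm eff}\le126$, and they have more than 300 respondents per region. At the level of rates, our results agree with their view that variance dominates in that application. Our constants are not explicit, so we draw no numerical conclusion about their estimate. The limit matters most for designs with many independent, thinly sampled areas.

## 6 Conclusion

In the Gaussian model with small measurement error and one-sided overlap, outcome-free convex weights have a worst-case error floor of exact order $\sigma^{\min(\alpha+\beta,\alpha+3,\beta+3)}$. A calibrated H-SBW criterion attains this floor. When either function has more than three derivatives, a quantified amount of negative weight lowers it.

## Appendix A: Proofs

Sections A.1 and A.2 state the propositions behind the lower and upper bounds. Section A.3 proves them and then deduces Propositions 1 and 2.

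### A.1 Distributions that cannot be balanced

Let $\tau=\sigma/\sqrt{1+\sigma^2}$. Proposition 3 gives two examples. In the first, part of the control population lies in thin slabs spaced $2\ell$ apart. In the second, the control density has a quadratic zero.

**Proposition 3.** *(a) For each $\ell\in[3\tau,1]$ there is an admissible $(\pi,h,f)$ under which every outcome-free rule in $\Gamma_\eta$ has bias at least $\ell^\alpha(c\tau^{\beta+3}\ell^{-3}-C\eta)$.*

*(b) There is an admissible $(\pi,h,f)$ under which every such rule has bias at least $\tau^\alpha(c\tau^3-C\eta)$.*

*Neither example depends on the sample sizes.*

*Remark 1.* With $\ell=1$, the outcome in (a) is a linear combination of $\chi(x_1)$ and $x_1^2\chi(x_1)$, for a fixed smooth bump $\chi$. It satisfies $m_f\ge0$ everywhere and $\int fh\pi<0$. In every sample, therefore, convex weights cannot balance the conditional expectations of these two functions to their control population means.

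*Remark 2.* Proposition 1 extends to known region-specific error scales in $[\sigma/C,\sigma]$. For the upper bound, add independent noise to equalize the scales. For the lower bound, build the example at the smallest scale. Further Gaussian smoothing preserves $m_f\ge0$.

### A.2 Constructing nonnegative weights

Let $Tu(x)=\mathbb E\,u(x+\nu)$. A weight function $g$ satisfies $\mathbb E[g(W_i)f(X_i)]=\int f\,(Tg)\,\pi$, so we seek $Tg\approx h$. For bounded $u$ we measure error by

$$[u]_t=\sup\Big\{\Big|\int Fu\Big|:\ \|F\|_{C^t}\le1,\ F\text{ supported in a ball of radius }1\Big\}.$$

By a partition of unity, any other fixed radius gives an equivalent seminorm. We also have

$$[Tu]_t\le[u]_t,\qquad\Big|\int Fu\,\pi\Big|\le C\|F\|_{C^t}[u]_t\quad\text{for all }F\in C^t.\tag{5}$$

The first bound follows from translation invariance. The second follows from a partition of unity on the unit scale, because the $C^t$ norms of the pieces of $\pi$ are summable.

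Proposition 4 is the source of the exponent three in the upper bounds.

**Proposition 4.** *(a) For every $v\in C_c^\infty(\mathbb R)$ and $\delta>0$,*

$$\int(v-\delta^2v'')_-\le2\int v_-+2\delta^3\int|v'''|.$$

*(b) Let $Q\subset\mathbb R^q$ be a unit cube, and let $Q'$ be the concentric cube of side three. For fixed $t\ge0$ and all $u\in C^t$,*

$$\int_Q(K_\sigma u)_-\le2\int_{Q'}u_-+C\sigma^{t\wedge3}\|u\|_{C^t}.$$

Proposition 5 bounds the bias of the signed weight function $K_\sigma h$. The addition of smoothness indices is a standard phenomenon (see, e.g., Giné and Nickl, 2008), and we include a proof for completeness.

**Proposition 5.** *If $(t,t')$ equals $(\alpha,\beta)$ or $(\beta,\alpha)$, then $[u-TK_\sigma u]_t\le C\sigma^{\alpha+\beta}\|u\|_{C^{t'}}$.*

Proposition 6 replaces this signed function by a nonnegative one.

**Proposition 6.** *Let $h\ge0$ and $\|h\|_{C^\beta}\le L$. There are functions $g\ge0$, $d_1$ and $d_2$, all bounded by $C$, such that $K_\sigma h-g=d_1+d_2$ and*

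$$[d_1]_\alpha\le C\sigma^{\alpha+(\beta\wedge3)},\qquad[d_2]_{\alpha\wedge3}\le C\sigma^{\beta+(\alpha\wedge3)}.$$

Proposition 7 shows that the estimator matches any bounded weight function, without needing to know it.

**Proposition 7.** *If $|g|\le C$ and $\mathbb E\,g_-(W_i)\le\eta$, then the estimator defined by (3) has root mean square error at most $C'(\omega+\sigma^{\alpha+\beta}+[g-K_\sigma h]_\alpha)$.*

*Remark 3.* If $\beta>0$, then $K_\sigma h\to h$ uniformly over the Hölder ball as $\sigma\to0$. If $h$ also has a fixed positive lower bound, then $g=K_\sigma h$ is nonnegative for small $\sigma$. Proposition 7 then applies with $\eta=0$.

### A.3 Proofs

Fix a smooth even kernel $G$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,k_0$. For $0\le t\le k_0$ and $0<\delta\le1$, subtracting a Taylor polynomial gives

$$\|u-G_\delta u\|_\infty\le C\delta^t\|u\|_{C^t},\qquad\|\partial^lG_\delta u\|_\infty\le C\delta^{t-|l|}\|u\|_{C^t}\quad(|l|\ge t).\tag{6}$$

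**Proof of Proposition 3.** Take $\pi$ to be standard normal, and let $f$ and $h$ depend only on the first coordinate. Given $W_i$, the first coordinate of $X_i$ is normal with variance $\tau^2$. Write $\phi_\tau$ for the $N(0,\tau^2)$ density. If $f*\phi_\tau\ge0$, then $0\le m_f\le\|f\|_\infty$. Conditioning on all measurements and any randomization gives

$$\mathbb E\sum_i\gamma_iJ_i=\mathbb E\sum_i\gamma_im_f(W_i)\ge-\eta\|f\|_\infty.$$

Suppose that $f_0$ and $h_0\ge0$ are supported in $[-1,1]$, with $\|f_0\|_{C^\alpha}\le C$, $\|h_0\|_{C^\beta}\le C$ and $f_0*\phi_\tau\ge0$. Fix a smooth $h_1\ge0$, supported in $[2,3]$, with $\int h_1\phi=1$. Put $L_0=\|h_1\|_{C^\beta}+1$. For a small constant $c_1$, the functions

$$f=c_1f_0,\qquad h=c_1h_0/\phi+\Big(1-c_1\int h_0\Big)h_1$$

are admissible, and $\mathbb E\psi_0^1=c_1^2\int f_0h_0$. The bias is therefore at least

$$-c_1^2\int f_0h_0-c_1\eta\|f_0\|_\infty.\tag{7}$$

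It remains to construct $(f_0,h_0)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$.

(a) Let

$$u(x)=\ell^{\alpha-2}\chi(x/\ell)\,(x^2-\tau^2/16),\qquad v(x)=\tau^\beta\chi(8x/\tau).$$

Let $\iota$ be the indicator of $[-\tau/4,\tau/4]$. Since $5\tau/4\le\ell/2$, we have for all $x$ that

$$u(x)\ge\frac{\ell^{\alpha-2}\tau^2}{16}\{\iota(x-\tau)+\iota(x+\tau)-\iota(x)\}.$$

Moreover,

$$\phi_\tau(x-\tau)+\phi_\tau(x+\tau)=2e^{-1/2}\cosh(x/\tau)\,\phi_\tau(x)\ge\phi_\tau(x).$$

Together these give $u*\phi_\tau\ge0$. On the support of $v$ we have $u\le-3\ell^{\alpha-2}\tau^2/64$, so $\int uv\le-c\ell^{\alpha-2}\tau^{\beta+3}$.

Let $f_0$ and $h_0$ be the sums of the translates of $u$ and $v$, respectively, centered at $-1+(2k-1)\ell$ for $k=1,\dots,\lfloor1/\ell\rfloor$. Different translates have disjoint supports. The rescaled functions $\ell^{-\alpha}f_0(\ell\,\cdot)$ and $\tau^{-\beta}h_0(\tau\,\cdot)$ have uniformly bounded derivatives of each order, so the Hölder bounds hold. Finally, $\|f_0\|_\infty\le\ell^\alpha$ and $\int f_0h_0\le-c\ell^{\alpha-3}\tau^{\beta+3}$. The claim follows from (7).

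(b) Let $v(x)=\chi(2x)$ and $u=v''''-2v''+11v$. Because

$$\phi''''(x)-2\phi''(x)+11\phi(x)=(x^2-4)^2\phi(x),$$

we have $u*\phi\ge0$. Integration by parts gives $\int x^2u=\int(11x^2-4)v$, which is negative because $v$ is supported in $[-1/2,1/2]$. Take $f_0(x)=\tau^\alpha u(x/\tau)$ and $h_0(x)=x^2\chi(x)$. Then $\int f_0h_0=-c\tau^{\alpha+3}$ and $\|f_0\|_\infty\le C\tau^\alpha$, and (7) applies again. ∎

**Proof of Proposition 4.** (a) By rescaling, take $\delta=1$. Where $v''\le0$, the integrand $(v''-v)_+$ is at most $v_-$.

Let $I$ be a component of $\{v''>0\}$, and let $\lambda=\max_Iv''$. Since $v''$ vanishes at both ends of $I$, we have $\int_I|v'''|\ge2\lambda$. Considering the cases $v>\lambda$, $v<-\lambda$ and $|v|\le\lambda$ shows that, on $I$,

$$(v''-v)_+\le2v_-+v''\,\mathbf 1\{|v|\le\lambda\}.$$

Because $v$ is convex on $I$, the set $I\cap\{|v|\le\lambda\}$ is a union of at most two intervals on each of which $v'$ does not change sign. On such an interval, with endpoints $x<y$,

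$$\{v'(y)-v'(x)\}^2\le|v'(y)^2-v'(x)^2|=2\Big|\int_x^yv'v''\Big|\le2\lambda|v(y)-v(x)|\le4\lambda^2.$$

Hence $\int_Iv''\,\mathbf 1\{|v|\le\lambda\}\le4\lambda\le2\int_I|v'''|$. Summing over components proves (a).

(b) We may assume that $t\le3$, $\|u\|_{C^t}\le1$ and $\sigma\le1/2$. Multiply $u$ by a fixed smooth cutoff with values in $[0,1]$, supported in $Q'$ and equal to one within distance $1/2$ of $Q$. This leaves $K_\sigma u$ unchanged on $Q$, so we may also assume that $u$ is supported in $Q'$.

Let $v=G_\sigma u$. By (6), $\|u-v\|_\infty\le C\sigma^t$, and the third derivatives of $v$ are bounded by $C\sigma^{t-3}$. The moment conditions imply that $K$ has integral one, mean zero and second moment matrix $-I_q$. With $\delta^2=q\sigma^2/2$, Taylor's theorem therefore gives

$$K_\sigma u=\frac1q\sum_{l=1}^q\big(v-\delta^2\partial_l^2v\big)+O(\sigma^t)$$

uniformly. Apply (a) along each line parallel to the $l$th axis, and integrate over the other coordinates. Since the support of $v$ has bounded diameter,

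$$\int_Q(K_\sigma u)_-\le2\int v_-+C\sigma^t\le2\int_{Q'}u_-+C\sigma^t.\qquad∎$$

**Proof of Proposition 5.** Write $D=I-TK_\sigma$. Then $Dv(x)=\int v(x+\sigma z)\,d\mu(z)$ for a fixed signed measure $\mu$. This measure has finite absolute moments and annihilates polynomials of degree at most $k_0$. In particular, $\|Dv\|_\infty\le C\sigma^a\|v\|_{C^a}$ for $0\le a\le k_0$.

Assume $\|u\|_{C^{t'}}\le1$, and let $F$ be a test function in the definition of $[\,\cdot\,]_t$. Put $F_1=G_\sigma F$, $u_1=G_\sigma u$ and $u_2=u-u_1$. Then

$$\int F\,Du=\int(F-F_1)\,Du+D\Phi_1(0)+D\Phi_2(0),\qquad\Phi_l(y)=\int F_1(x-y)\,u_l(x)\,dx.$$

The first term is $O(\sigma^{t+t'})$ by (6). Also by (6), $\|\Phi_2\|_{C^t}\le C\sigma^{t'}$, so the last term has the same order.

For the middle term, let $k=\lceil t\rceil+\lceil t'\rceil$. In any derivative of $\Phi_1$ of order $k$, place $\lceil t\rceil$ derivatives on $F_1$ and $\lceil t'\rceil$ on $u_1$. By (6), the result is bounded by $C\sigma^{t+t'-k}$. Taylor's theorem gives $|D\Phi_1(0)|\le C\sigma^{t+t'}$. ∎

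**Proof of Proposition 6.** By scaling, take $\|h\|_{C^\beta}\le1$. We use duality where $h$ is small and a local correction where it is large.

*Step 1: bounded functions.* Let $t=\alpha\wedge3$. We claim that for every measurable $0\le u\le1$ there is a function $0\le g\le C$ with

$$[g-K_\sigma u]_t\le C\sigma^t.\tag{8}$$

Fix a unit cube $Q$. For $g\in L^2(Q')$ with $0\le g\le2$, and for $\|F\|_{C^t}\le1$, define

$$\Psi(g,F)=\int_{Q'}Fg-\int_Qu\,K_\sigma F.$$

Both domains are convex, the first is weakly compact, and $\Psi$ is affine and continuous in each argument. Under these conditions the minimax theorem of Sion (1958) permits exchanging the minimum and the supremum. Thus

$$\min_g\sup_F\Psi=\sup_F\Big\{-2\int_{Q'}F_--\int_Qu\,K_\sigma F\Big\}\le\sup_F\Big\{\int_Q(K_\sigma F)_--2\int_{Q'}F_-\Big\}\le C\sigma^t,$$

where the last step is Proposition 4(b).

Let $g_Q$ be a minimizer, extended by zero. The class of $F$ is symmetric and $K$ is even, so

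$$\Big|\int F\,\{g_Q-K_\sigma(u\mathbf 1_Q)\}\Big|\le C\sigma^t\|F\|_{C^t}.$$

Sum the $g_Q$ over a tiling by unit cubes. Each unit ball meets a bounded number of the cubes $Q'$, which proves (8).

For $\beta=0$ this proves the proposition, with $d_1=0$. Assume from now on that $\beta>0$.

*Step 2: splitting $h$.* Let $M$ and $N$ be large constants, to be fixed in Step 4, and let $\ell=N\sigma$. We take $\sigma_0\le1/N$. For $k\in\mathbb Z^q$, let $B_k(a)$ be the cube with center $\ell k$ and half-side $a\ell$.

Take a smooth nonnegative partition of unity $\zeta_k(x)=\zeta(x/\ell-k)$, with $\zeta_k$ supported in $B_k(1)$ and $\zeta_k\ge c$ on $B_k(1/2)$. Let $H_k=\sup_{B_k(2)}h$. Call $k$ *large* if $H_k\ge M\ell^\beta$, and *small* otherwise. Put

$$h^{\rm L}=\sum_{k\text{ large}}\zeta_kh,\qquad h^{\rm S}=\sum_{k\text{ small}}\zeta_kh.$$

Then $0\le h^{\rm S}\le M\ell^\beta$. Applying (8) to $h^{\rm S}/(M\ell^\beta)$ gives a function $0\le g^{\rm S}\le CM\ell^\beta$ such that

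$$d_2=K_\sigma h^{\rm S}-g^{\rm S}\quad\text{satisfies}\quad[d_2]_{\alpha\wedge3}\le CMN^\beta\sigma^{\beta+(\alpha\wedge3)}.$$

This is the required bound on $d_2$.

*Step 3: behavior on large cubes.* In Steps 3 and 4, constants do not depend on $M$ or $N$. Let $k$ be large, and let $P_k$ be the Taylor polynomial of $h$ at $\ell k$ of degree $\lceil\beta\rceil-1$. On $B_k(3)$,

$$|h-P_k|\le C\ell^\beta\le CH_k/M.$$

For large $M$, it follows that $\sup_{B_k(2)}|P_k|$ lies between $H_k/2$ and $3H_k/2$. Equivalence of norms on polynomials of bounded degree then gives

$$\sup_{B_k(3)}\big(|P_k|+\ell|\nabla P_k|\big)\le CH_k,\qquad\sup_{B_k(1/2)}|P_k|\ge cH_k.$$

These bounds have two consequences. First, $|P_k|\ge cH_k/2$ on an open cube $E_k\subset B_k(1/2)$ whose side is a fixed multiple of $\ell$. Since $h\ge0$, we have $h\ge|P_k|-CH_k/M$ there. Hence, for large $M$,

$$h^{\rm L}\ge\zeta_kh\ge c_2H_k\quad\text{on }E_k.\tag{9}$$

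Second, for $x,y\in B_k(3)$ with $|x-y|\le\sigma$, we have $|h(x)-h(y)|\le C(N^{-1}+M^{-1})H_k$. The same holds for $h^{\rm L}$, because $h\le CH_k$ on $B_k(3)$ and the sum of the $\zeta_{k'}$ over large $k'$ has gradient at most $C/\ell$. Thus

$$|K_\sigma h^{\rm L}-h^{\rm L}|\le\epsilon H_k\quad\text{on }B_k(2),\qquad\epsilon=C(N^{-1}+M^{-1}).\tag{10}$$

*Step 4: removing the negative part.* The function $r=(K_\sigma h^{\rm L})_-$ vanishes outside the union of the large cubes $B_k(2)$. Assign each point of this union to the first such cube containing it, in a fixed enumeration. This gives $r=\sum_kr_k$, with $r_k$ supported in $B_k(2)$. By (10), $0\le r_k\le\epsilon H_k$.

Let $u_k$ vanish outside $E_k$. On $E_k$, let it be the polynomial of degree less than $\lceil\alpha\rceil$ for which $u_k$ and $r_k$ have the same moments of all orders less than $\lceil\alpha\rceil$. After centering at $E_k$ and rescaling by $\ell$, its coefficients solve a linear system with a fixed invertible Gram matrix. Therefore

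$$\|u_k\|_\infty\le C\ell^{-q}\int r_k\le C_2\epsilon H_k.\tag{11}$$

Now fix $M$ and $N$ large enough that also $(1+C_2)\epsilon\le c_2$, and define

$$g^{\rm L}=(K_\sigma h^{\rm L})_+-\sum_ku_k.$$

The cubes $E_k$ are disjoint, so (9)–(11) show that $0\le g^{\rm L}\le C$.

*Step 5: the error of this correction.* Let

$$d_1=K_\sigma h^{\rm L}-g^{\rm L}=\sum_k(u_k-r_k).$$

Let $F$ be supported in a unit ball, with $\|F\|_{C^\alpha}\le1$. Subtracting its Taylor polynomial at $\ell k$ and using (11) gives

$$\Big|\int F\,(u_k-r_k)\Big|\le C\ell^\alpha\int r_k.$$

Only cubes that meet the support of $F$ contribute. Hence $|\int Fd_1|\le C\sigma^\alpha\int_Br$ for a ball $B$ of bounded radius.

Finally, $r\le(K_\sigma h)_-+|K_\sigma h^{\rm S}|$. Since $h\ge0$, Proposition 4(b) bounds the integral of the first term over $B$ by $C\sigma^{\beta\wedge3}$. The second term is at most $C\sigma^\beta$ pointwise. So $[d_1]_\alpha\le C\sigma^{\alpha+(\beta\wedge3)}$, and $g=g^{\rm L}+g^{\rm S}$ has the stated properties. ∎

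**Proof of Proposition 7.** All suprema below are over $\|F\|_{C^\alpha}\le1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{L^p}$ for moment norms. Let $B=\sigma^{\alpha+\beta}+[g-K_\sigma h]_\alpha$. By (5) and the two cases of Proposition 5,

$$\sup_F\Big|\mathbb E[g(W_i)m_F(W_i)]-\int Fh\pi\Big|\le CB,\qquad\sup_F\Big|\mathbb E\hat\mu(F)-\int Fh\pi\Big|\le C\sigma^{\alpha+\beta}.\tag{12}$$

Let $a=\Omega^{-1}\mathbf 1/n_{\rm eff}$. Its entries in state $s$ equal $1/[n_{\rm eff}\{1+(p_s-1)\rho\}]$. They are positive, they sum to one, and $|a|^2\le a^\top\Omega a=1/n_{\rm eff}$.

*Step 1: sampling error.* We claim that

$$\Big\|\sup_F\Big|\sum_ia_ig(W_i)m_F(W_i)-\hat\mu(F)\Big|\Big\|_{L^4}\le C(\omega+B).\tag{13}$$

By (12), it suffices to bound the two centered sums. Each has the form $\sum_la_l'\{\mu_l(F)-\mathbb E\mu_l(F)\}$, where $a'$ is a probability vector with $|a'|^2\le1/n_{\rm eff}$. The $\mu_l$ are independent random signed measures of bounded total variation. The variables $\int w\,d|\mu_l|$, with $w(x)=(1+|x|^2)^q$, have bounded fourth moments, by the Gaussian tails and $h\le L$.

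Suppose that $\alpha>q/2$, and choose $t\in(q/2,\alpha)$. Compactly supported $C^\alpha$ functions embed in the Sobolev space $H^t$, so a partition of unity gives $\|F/w\|_{H^t}\le C$. Point evaluations are uniformly bounded on $H^t$. Hence $\mu_l(F)=\langle F/w,Z_l\rangle$ for independent $Z_l\in H^t$ with $\|Z_l\|\le C\int w\,d|\mu_l|$.

The supremum of the centered sum is thus at most $C\|\sum_lY_l\|$, where $Y_l=a_l'(Z_l-\mathbb EZ_l)$. Expanding the fourth power gives

$$\mathbb E\Big\|\sum_lY_l\Big\|^4\le\sum_l\mathbb E\|Y_l\|^4+3\Big(\sum_l\mathbb E\|Y_l\|^2\Big)^2\le C|a'|^4.$$

If $\alpha\le q/2$, apply this argument to $G_\delta F$ with smoothness $q$. By (6), the resulting bound is $C(\delta^\alpha+\delta^{\alpha-q}n_{\rm eff}^{-1/2})$. Taking $\delta=n_{\rm eff}^{-1/(2q)}$ completes the proof of (13).

*Step 2: calibration error.* Let $\Sigma_W=\Sigma_X+\sigma^2I_q$ and $\Delta_0=|\bar W_1-\upsilon|+\|\hat\Sigma_W-\Sigma_W\|$, using the Frobenius norm. Eigenvalue clipping is the projection onto a convex set containing $\Sigma_W$, so $\|\Delta_0\|_{L^8}\le Cn_1^{-1/2}$.

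For $\sigma^2\le1/\Lambda$, both (2) and the true conditional law have covariance eigenvalues in $[\sigma^2/2,\sigma^2]$. Their means differ by at most $C\sigma^2\Delta_0(1+|W_i-\upsilon|)$, and their covariances by at most $C\sigma^4\Delta_0$. The Gaussian Kullback–Leibler formula and Pinsker's inequality give

$$\sup_F|\hat m_F(W_i)-m_F(W_i)|\le C\Delta_0(1+|W_i-\upsilon|).$$

Let $\Delta^2$ be the sum over $i$ of the squared right-hand sides. By Cauchy–Schwarz, $\|\Delta\|_{L^4}\le C$, and for every $\gamma$,

$$\sup_F\Big|\sum_i\gamma_i\{\hat m_F(W_i)-m_F(W_i)\}\Big|\le|\gamma|\,\Delta.\tag{14}$$

*Step 3: a feasible comparison.* Let $\eta_0=\mathbb E\,g_-(W_i)$ and $S_\pm=\sum_ia_ig_\pm(W_i)$. Starting from the vector $(a_ig(W_i))_i$, scale its positive part down to mass $S_+\wedge(1+\eta_0)$ and its negative part down to mass $S_-\wedge\eta_0$. Then add $za$, where

$$z=1-\{S_+\wedge(1+\eta_0)\}+(S_-\wedge\eta_0).$$

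The resulting vector $\gamma^\circ$ sums to one. Since $z\ge(S_-\wedge\eta_0)-\eta_0$, its negative mass is at most $\eta_0$. Thus $\gamma^\circ\in\Gamma_\eta$.

Moreover, $|\gamma_i^\circ|\le Ca_i$. The entries of $\Omega$ are nonnegative, so $\gamma^{\circ\top}\Omega\gamma^\circ\le C/n_{\rm eff}$. We also have

$$\sum_i|\gamma_i^\circ-a_ig(W_i)|\le2|S_+-1-\eta_0|+2|S_--\eta_0|.$$

Taking $F=1$ in (12) gives $|\mathbb E\,g(W_i)-1|\le CB$, so the right side has $L^4$ norm at most $C(n_{\rm eff}^{-1/2}+B)$. Combining these bounds with (13) and (14) yields

$$\|\mathcal O(\hat\gamma)^{1/2}\|_{L^4}\le\|\mathcal O(\gamma^\circ)^{1/2}\|_{L^4}\le C(\omega+B).\tag{15}$$

*Step 4: the estimation error.* Write

$$\begin{aligned}\hat\psi_0^1-\psi_0^1={}&\sum_i\hat\gamma_i\{e_i+f(X_i)-m_f(W_i)\}+\sum_i\hat\gamma_i\{m_f(W_i)-\hat m_f(W_i)\}\\&+\Big\{\sum_i\hat\gamma_i\hat m_f(W_i)-\hat\mu(f)\Big\}+\{\hat\mu(f)-\psi_0^1\}.\end{aligned}$$

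Given all measurements, the first term has second moment at most $\hat\gamma^\top\Omega\hat\gamma+|\hat\gamma|^2$. The second is bounded by $|\hat\gamma|\Delta$, and the third by $\mathcal O(\hat\gamma)^{1/2}$. Since $(1-\rho)|\hat\gamma|^2\le\mathcal O(\hat\gamma)$, (15) and Cauchy–Schwarz bound the $L^2$ norm of each by $C(\omega+B)$.

The last term is an average of $n_0$ bounded i.i.d. variables, whose mean is $O(\sigma^{\alpha+\beta})$ by (12). It therefore satisfies the same bound. ∎

**Proof of Propositions 1 and 2.**

*Lower bounds.* For any rule, independence of $e$ gives

$$\mathbb E\Big(\sum_i\gamma_iJ_i-\psi_0^1\Big)^2\ge\mathbb E[\gamma^\top\Omega\gamma]+\text{bias}^2\ge\frac1{n_{\rm eff}}+\text{bias}^2.$$

The second inequality uses $\mathbf 1^\top\gamma=1$ and Cauchy–Schwarz.

Let $\eta\le c_0\sigma^{\beta\wedge3}$ with $c_0$ small. If $\beta\le3$, use Proposition 3(a) with $\ell=3\tau$. If $\beta>3$, use Proposition 3(b). In both cases the bias is at least $c\sigma^{\alpha+(\beta\wedge3)}$, a multiple of the first term of (4). When $\alpha\le3$, this term dominates the second.

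When $\alpha>3$, take

$$\ell=\min\Big\{1,\ \Big(\frac{c\tau^{\beta+3}}{2C\eta}\Big)^{1/3}\Big\},$$

with the constants of Proposition 3(a), and with $\ell=1$ if $\eta=0$. The second term of (4) has order $\sigma^{\beta+3}\ell^{\alpha-3}$. If $\ell\ge3\tau$, Proposition 3(a) gives a bias of this order. If $\ell<3\tau$, the second term is $O(\sigma^{\alpha+\beta})$ and the first again dominates.

Choosing the example with the larger bias proves the lower bound in Proposition 2(a). Setting $\eta=0$ gives both lower-bound claims of Proposition 1.

*Upper bounds.* The function $g\ge0$ of Proposition 6 satisfies $[g-K_\sigma h]_\alpha\le C\sigma^\theta$. Proposition 7 then gives the upper bound in Proposition 1. The same $g$ proves Proposition 2(a) when $\alpha\le3$, and also when $\eta\le C_3\sigma^{\beta+3}$ for any fixed $C_3$.

For the remaining case, $\alpha>3$, set $g'=g+G_\ell d_2$ with $0<\ell\le1$. If $|v|\le1$ and $v$ is supported in a unit cube, then $\|G_\ell v\|_{C^3}\le C\ell^{-3}$. By duality, for every unit cube $Q$,

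$$\int_Q|G_\ell d_2|\le C\ell^{-3}[d_2]_3\le C\ell^{-3}\sigma^{\beta+3}.$$

The suprema of the density of $W_i$ over a tiling by unit cubes are summable. Hence $\mathbb E\,g'_-(W_i)\le C_3\ell^{-3}\sigma^{\beta+3}$, which fixes $C_3$.

Applying (6) to the derivatives of $F$ gives $\|F-G_\ell F\|_{C^3}\le C\ell^{\alpha-3}\|F\|_{C^\alpha}$. Since $K_\sigma h-g'=d_1+(d_2-G_\ell d_2)$, it follows that

$$[g'-K_\sigma h]_\alpha\le C\sigma^{\alpha+(\beta\wedge3)}+C\ell^{\alpha-3}\sigma^{\beta+3}.$$

For $\eta>C_3\sigma^{\beta+3}$, choose $\ell=(C_3\sigma^{\beta+3}/\eta)^{1/3}$. Then $\mathbb E\,g'_-(W_i)\le\eta$, and the last display is at most $Cb(\sigma,\eta)$. Proposition 7 completes the proof of Proposition 2(a).

Finally, take $g=K_\sigma h$. Summing Proposition 4(b) over unit cubes gives $\mathbb E\,g_-(W_i)\le C_0\sigma^{\beta\wedge3}$. Proposition 7 then yields Proposition 2(b). ∎
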